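# The Maximal Lower Bound in Mixed–Integer Optimal Control Is PSPACE–Complete for Generic High–Dimensional Systems on Short Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer convexification turns a control problem with on/off decisions into a continuous one with the same infimum. This maximal lower bound is available only if the continuous problem can be solved globally. We determine how hard this is when the system is fixed and the number $p$ of required digits grows. We consider polynomial systems with rational data and $m\ge2$ modes, without state constraints. Apart from $p$, the only input is the linear part of the terminal objective. If the system satisfies an explicit rank condition and the fixed horizon is short enough, computing $p$ digits of the bound is PSPACE–complete. The condition holds outside a proper algebraic subset once the state dimension exceeds a very large constant depending on $m$, even among bilinear systems. For each such system, a polynomial time algorithm exists if and only if P = PSPACE, and short certificates of the bound exist if and only if NP = PSPACE. Unconditionally, there are inputs for which never switching is optimal on every grid with fewer than exponentially many intervals, yet is not optimal. For fixed systems of switched integrators with the initial value as input, affine running costs are solvable in polynomial time, while convex quadratic ones can be PSPACE–complete.

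**Keywords** Optimal control · Mixed–integer programming · Global optimization · Computational complexity

**Mathematics Subject Classification** 49M25 · 90C11 · 90C60 · 68Q17

## 1 Introduction

Picture a machine with a single on/off switch, and an operator who proposes to leave it off during a short run. The model is polynomial and is the same every day. Only the prices attached to the final state change. *How much work does it take to find out whether the operator is right?* We show that for almost all models of sufficiently high dimension this question is as hard, in the worst case, as any problem solvable with polynomial memory.

Sager, Bock and Reinelt [22] proved that a mixed–integer optimal control problem has the same infimum as its relaxation, provided it is first convexified with respect to the binary controls. Rounding was later shown to approach this *maximal lower bound* at a linear rate [21]. What remains is the continuous problem. The convergence theorem in [22] assumes that it can be solved globally, the algorithm there estimates its value on successively refined grids, and global methods head the list of open directions.

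Two notions of efficiency must be kept apart. For a fixed system, dynamic programming reaches the tolerance $\varepsilon=2^{-p}$ at a cost polynomial in $1/\varepsilon$. Efficiency in the usual sense of mathematical programming means a cost polynomial in $p$. The latter is achieved for static polynomial optimization with a fixed number of variables and fixed degree [20], and for the integration of a fixed analytic differential equation, compare [18]. One may therefore hope that adaptive grids and high order methods achieve it for optimal control.

Global methods with guarantees include branch–and–lift [11,12], max–plus methods [10] and pruned trees [3]. In [10] the approximation by certain quadratic basis functions is shown to need a power of $1/\varepsilon$ terms. This restricts one family of methods, but not algorithms in general.

Hardness results in control are surveyed in [6]. They typically place the instance in a system of growing size, as in [15], or in a growing set of obstacles, as in [8]. Kawamura [14] constructed a fixed Lipschitz differential equation whose solution is PSPACE–complete. Its right hand side is not analytic and encodes the computation. Systems with piecewise constant velocities can simulate Turing machines [5], also in bounded time if the scale is contracted [7], and robust simulation is tied to bounded memory [4]. These constructions rely on discontinuities or on exact guards.

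A separate line of work shows that degenerate behavior is unavoidable in high dimension. Examples are chattering [16] and the failure of subanalyticity for sub–Riemannian distances [2]. There one uses the freedom of a covector to prescribe the values of many Lie brackets.

We combine ideas from the last two groups. We simulate a counter machine without guards, so that every deviation is merely charged a quadratic cost. We then drive the simulation by a single switch. Finally we show that any system satisfying a rank condition contains this simulation in the last instants of its horizon, once the linear part of the objective is chosen suitably. The main results are Theorems 11 and 13. We know of no earlier result of this kind for a fixed polynomial system without constraints on a fixed horizon, and none for generic systems.

The results concern the worst case over the objective, and the differences to be resolved are exponentially small in the input length. They say nothing about moderate tolerances or typical objectives. The dimension threshold is far beyond that of practical models.

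## 2 Problem formulation

We study the convexified and relaxed problem

$$\min_w\; J_\lambda(w)=E(x(T))+\lambda^Tx(T) \tag{1a}$$

subject to

$$\dot x(t)=\sum_{i=1}^m w_i(t)f_i(x(t)),\qquad x(0)=x_0, \tag{1b}$$

$$w(t)\in[0,1]^m,\qquad \sum_{i=1}^m w_i(t)=1,\qquad t\in[0,T], \tag{1c}$$

with measurable $w$. The modes $f_1,\dots,f_m:\mathbb R^n\to\mathbb R^n$, $m\ge2$, and the function $E$ are polynomials with rational coefficients. The initial value $x_0$ and the horizon $T\le1$ are rational, and all trajectories are assumed to stay in a compact set. These data are fixed. The vector $\lambda\in\mathbb Q^n$ is the input. The choice $E=0$ gives linear objectives, and $E=|x|^2/2$ gives least squares tracking of the target $-\lambda$.

We write $\Phi(\lambda)$ for the infimum of (1). It equals the infimum over binary controls, see Theorem 17 in the appendix. For $m=2$ the function $w_2$ is the position of one switch.

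**Definition 1 (Rest control)**
*The rest control is $w^0\equiv(1,0,\dots,0)$. The distance from it is measured by $W(w)=\int_0^T(1-w_1)\,dt$. A control has $k$ pieces if it is constant on each interval of some partition of $[0,T]$ into $k$ intervals. Fractional values are allowed.*

**Definition 2 (Computational problems)**
*Problem (VAL) asks, given $\lambda$ and $p$ in unary, for a rational number within $2^{-p}$ of $\Phi(\lambda)$. We call it PSPACE–complete if it is solvable in polynomial space and every language in PSPACE reduces to it in polynomial time.*

*The lower bound has short certificates if some polynomial time verifier, given $\lambda$, $p$ and a rational $a$, accepts a string of polynomial length whenever $\Phi(\lambda)\ge a$, and accepts none whenever $\Phi(\lambda)\le a-2^{-p}$.*

The input length is denoted by $L$. We write NLINSPACE for the class of languages accepted nondeterministically in linear space.

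A vector field $f$ acts on functions by $f\psi=D\psi\cdot f$. For a word $I=(i_1,\dots,i_j)$ let $f_I=f_{i_1}\cdots f_{i_j}$. We apply these operators componentwise to the identity map $\mathrm{id}$.

**Definition 3 (Free systems)**
*The system is $s$–free at $x_0$ if the vectors $(f_I\,\mathrm{id})(x_0)$, $1\le|I|\le s$, are linearly independent.*

For $f_i(x)=A_ix$ these vectors are the products $A_{i_j}\cdots A_{i_1}x_0$.

**Theorem 4 (Genericity)**
*Let $n\ge1+m+\dots+m^s$. Among the tuples $(f_1,\dots,f_m,x_0)$ with any given degree bound of at least one, those that are not $s$–free form a proper algebraic subset. The same holds among linear fields with skew–symmetric matrices.*

**Proof.** Linear dependence means that certain minors vanish, so one free example suffices. Label some of the unit vectors of $\mathbb R^n$ as $\mathbf 1_I$, with $0\le|I|\le s$. Let $S_i$ map $\mathbf 1_I$ to $\mathbf 1_{Ii}$ for $|I|<s$, and all other unit vectors to zero. Take $A_i=S_i-S_i^T$ and $x_0=\mathbf 1_\emptyset$. Then $(f_I\,\mathrm{id})(x_0)$ equals $\mathbf 1_I$ plus a combination of vectors with shorter labels. ∎

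## 3 Hardness of lower bounds

Below, $K$ denotes constants that may change from line to line and never depend on the input.

### 3.1 Counter automata with relaxed controls

**Definition 5 (Counter automaton)**
*A counter automaton is a finite directed graph with state set $Q$, an initial state $q_{\rm in}$, an accepting state $q_{\rm acc}$, and $n_z$ counters ranging over $\mathbb Z$. Each edge $e$ carries an increment $a_e\in\{-1,0,1\}^{n_z}$ and a set $Z_e$ of tested counters, with $a_{e,i}=0$ for $i\in Z_e$.*

*A run from $z^0$ is a directed walk $e_1,e_2,\dots$ starting in $q_{\rm in}$ such that, for each $j$, the vector $z^{j-1}=z^0+\sum_{k<j}a_{e_k}$ vanishes in the components $Z_{e_j}$. It is accepting if it ends in $q_{\rm acc}$. The length of a shortest accepting run is $\nu=\nu(z^0)$, with $\nu=\infty$ if there is none.*

We always assume the following normal form.

- There are no loops, and any two states are joined by at most one edge, regardless of direction.
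- The only edge at $q_{\rm acc}$ is an entering edge $e^*$ without a test. The state $q_{\rm in}$ is not an endpoint of $e^*$.

To obtain it, append an edge to a new accepting state. Then divide every edge into three and keep its label on the first third.

**Lemma 6 (A universal automaton)**
*There are a counter automaton and an integer $C$ with the following property. For each language $A\in$ PSPACE one can compute from a word $\xi$, in polynomial time, a unary integer $l\ge\max(|\xi|,2)$ and counters $z^0$ with $0\le z_i^0\le2^{Cl}$, such that*

$$\nu(z^0)=\infty\ \text{ if }\xi\notin A,\qquad 2^l\le\nu(z^0)\le2^{Cl}\ \text{ if }\xi\in A .$$

*If $A\in$ NLINSPACE, then $l=O(|\xi|)$.*

**Proof.** Consider the problem of whether a given nondeterministic machine with binary tape accepts a given word within a space bound given in unary. One fixed nondeterministic machine solves it in linear space. The language $A$ reduces to it with instances of some length $l$ as stated. A shortest accepting computation repeats no configuration, so it has $2^{O(l)}$ steps.

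Theorem 18 turns this machine into one with nonnegative counters of size $2^{O(l)}$. The first counter initially encodes the instance, and we may assume that its value is at least $2^l$.

Our counters may become negative, so we insert a check after each decrement of a counter $z_i$. A loop moves single units from $z_i$ to a spare counter and is left by the test $z_i=0$. A second loop moves units back and is left by testing the spare counter. The check can be passed exactly if $z_i\ge0$. It restores all counters and takes $2z_i+O(1)$ steps. This gives the upper bound on $\nu$. An additional check of the first counter at the start gives the lower bound. ∎

We now let a unit of mass move continuously along the edges.

**Definition 7 (Relaxed runs)**
*Let $X=(u,z)\in\mathbb R^Q\times\mathbb R^{n_z}$ and $X^0=(\mathbf 1_{q_{\rm in}},z^0)$. For an edge $e$ from $q$ to $q'$ put*

$$b_e=(\mathbf 1_{q'}-\mathbf 1_q,\;a_e),\qquad L_e(X)=\sum_{q''\ne q,q'}u_{q''}^2+\sum_{i\in Z_e}z_i^2 .$$

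*Given integrable rates $\alpha_e\ge0$ on a compact interval, let $\dot X=\sum_e\alpha_eb_e$, starting at $X^0$. The mass of $e$ is $\int\alpha_e\,dt$. We define*

$$\Theta=\int\sum_e\alpha_e\,dt,\qquad R=\int\sum_e\alpha_eL_e(X)\,dt,$$

*and let $Y$ be the final value of $u_{q_{\rm acc}}$. A descent of $u_q$ is an interval at whose start $u_q\ge1/2$ and at whose end $u_q\le1/3$. Let $D$ be the sum over $q$ of the largest number of non–overlapping descents of $u_q$.*

These four quantities are invariant under reparametrization of time. We always have $\sum_qu_q=1$, and $Y$ equals the mass of $e^*$. A descent needs mass at least $1/6$, so $D$ is finite, and $D=0$ if $\Theta<1/6$.

**Theorem 8 (Comparison of relaxed and exact runs)**
*For every counter automaton there is a rational $c\in(0,1/18]$ such that the following holds for all $z^0$.*

*(a) An accepting run of length $N$ yields rates with $\Theta=N$, $R=0$ and $Y=1$.*

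*(b) If $D+1<\nu$ and $R\le c(1+\Theta)^{-3}$, then $Y\le9R$.*

**Proof.** For (a), use edge $e_j$ alone with rate one on $[j-1,j]$. We prove (b) in five steps.

1. If $\Theta\le1/2$, then $u_{q_{\rm in}}\ge1/2$ throughout. Hence $L_{e^*}\ge1/4$ and $Y\le4R$. Otherwise we reparametrize so that $\sum_e\alpha_e=1$ on $[0,\Theta]$. Put $\sigma=R^{1/3}$, so that $\sigma(1+\Theta)\le c^{1/3}$. All constants in $O(\cdot)$ depend only on the automaton, and $c$ is chosen small in relation to them.

2. The function $\gamma(t)=\min_eL_e(X(t))^{1/2}$ is Lipschitz with a fixed constant, and $\int\gamma^2dt\le\sigma^3$. If $\gamma(t)=\gamma_0$, then $\gamma\ge\gamma_0/2$ on an interval of length at least $\min(1/2,\gamma_0/K)$. Therefore
$$\gamma(t)=O(\sigma)\quad\text{for all }t. \tag{2}$$
Next consider an interval on which $u_q\ge1/3$. Edges not incident with $q$ have $L_e\ge1/9$ there, so their total mass is at most $9R=O(\sigma)$. If an edge $e$ joins $q$ and $q'$, it is the only such edge. On this interval we thus have
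$$\text{change of }u_{q'}=\pm(\text{mass of }e)+O(\sigma), \tag{3}$$
with the plus sign if $e$ leaves $q$ and the minus sign if it enters $q$.

3. Put $t_0=0$ and $q_0=q_{\rm in}$. Let $t_j$ be the first time after $t_{j-1}$ at which $u_{q_{j-1}}=1/3$, if such a time exists. By (2) some edge $e_j$ has $L_{e_j}(X(t_j))=O(\sigma^2)$. It must be incident with $q_{j-1}$. Let $q_j$ be its other endpoint. Since $\sum_qu_q=1$,
$$u(t_j)=\tfrac13\mathbf 1_{q_{j-1}}+\tfrac23\mathbf 1_{q_j}+O(\sigma). \tag{4}$$
On $[t_{j-1},t_j]$ the component $u_{q_{j-1}}$ falls from at least $7/12$ to $1/3$, with speed at most one. The construction therefore stops at an index $J\le\min(4\Theta,D)$.

4. On $[t_{j-1},t_j]$ we have $u_{q_{j-1}}\ge1/3$, while $u_{q_j}$ rises from at most $1/3+O(\sigma)$ to $2/3+O(\sigma)$. By (3), the edge $e_j$ leaves $q_{j-1}$. For $j\ge2$ the edge $e_{j-1}$ enters $q_{j-1}$, so $q_j\ne q_{j-2}$.

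   Equations (3) and (4) now determine all masses on this interval up to $O(\sigma)$. They are $2/3$ for $e_j$, $1/3$ for $e_{j-1}$ if $j\ge2$, and zero for the other edges. Summation gives
$$z(t_j)=z^{j-1}+\tfrac23a_{e_j}+O(j\sigma).$$
For $i\in Z_{e_j}$ we have $z_i(t_j)=O(\sigma)$ and $a_{e_j,i}=0$. The integer $z_i^{j-1}$ is thus of size $O(c^{1/3})$, and hence zero. So $e_1,\dots,e_J$ is a run.

5. No state $q_j$ is an endpoint of $e^*$, since otherwise there would be an accepting run of length at most $J+1\le D+1<\nu$. At every time some $u_{q_j}$ is at least $1/3$. Hence $L_{e^*}\ge1/9$ throughout, and $Y\le9R$. ∎

For an integer $N\ge1$ we define

$$\beta=c\,(3N)^{-3},\qquad G(\alpha)=R+\frac{\beta}{2N}\,\Theta+\beta\,(Y^2-2Y). \tag{5}$$

An accepting run of length at most $N$ gives $G\le-\beta/2$. On the other hand,

$$G(\alpha)\ge0\quad\text{whenever }D+1<\nu. \tag{6}$$

Indeed, suppose $G<0$. Since $Y^2-2Y\ge-1$, we get $R<\beta$ and $\Theta<2N$. Theorem 8 then gives $Y\le9R$, and so $G\ge(1-18\beta)R\ge0$, a contradiction.

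### 3.2 Reduction to a single switch

Let $r(t)=T-t$ be the remaining time. A multi–index $\kappa=((k_1,i_1),\dots,(k_j,i_j))$ has entries $k_\iota\ge0$ and $i_\iota\in\{2,\dots,m\}$. Its weight is $|\kappa|=\sum_\iota(k_\iota+1)$. The corresponding *moment* of a control is

$$M_\kappa(t)=\int_{0<t_1<\dots<t_j<t}\ \prod_{\iota=1}^j r(t_\iota)^{k_\iota}\,w_{i_\iota}(t_\iota)\,dt_1\cdots dt_j,\qquad M_\emptyset=1 .$$

Let $\mathcal V_\omega$ be the span of the expressions $r^aM_\kappa$ with $a+|\kappa|\le\omega$. A product of two moments is the sum of the moments indexed by the shuffles of their multi–indices [19]. This follows by splitting the domain of integration according to the order of the variables. Hence

$$\mathcal V_\omega\cdot\mathcal V_{\omega'}\subset\mathcal V_{\omega+\omega'},\qquad \int_0^tw_i\,\mathcal V_\omega\subset\mathcal V_{\omega+1}\quad(i\ge2). \tag{7}$$

The coefficients in these operations depend neither on $w$ nor on $T$.

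Let $n_e$ be the number of edges of the automaton of Lemma 6. This is an absolute constant. From now on we assume that

$$s=6n_e-2\ \text{ and }\ m\ge2,\qquad\text{or}\qquad s=4\ \text{ and }\ m>n_e. \tag{8}$$

**Lemma 9 (Model functional)**
*Fix $T\in(0,1]$. From $(z^0,l)$ as in Lemma 6 one can compute in polynomial time rationals $\tau\in(0,T]$, $\Delta\in(0,1]$ and $c_\kappa$, $1\le|\kappa|<s$, such that*

$$\Delta\ge2^{-O(l)},\qquad\tau^s\le\Delta/4,\qquad|c_\kappa|\le K,$$

*with $K$ independent of $T$, and such that $F(w)=\sum_\kappa c_\kappa M_\kappa(T)$ has the following properties.*

*(a) $F(w)\ge0$ if $\nu=\infty$, or if $W(w)$ is sufficiently small, or if $w$ has at most $2^l/K$ pieces.*

*(b) If $\nu<\infty$, some control with $w=w^0$ on $[0,T-\tau]$ satisfies $F(w)\le-2\Delta$.*

**Proof.** Number the edges $1,\dots,n_e$. Put $d=n_e-1$ in the first case of (8) and $d=0$ in the second, so that $s=6d+4$.

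1. *Parameters.* Let $N$ be the maximum of $2^{Cl}$ and a sufficiently large integer depending on $T$. With $\beta$ from (5), put
$$\tau=N^{-48d-7},\qquad\eta=\tau N^{-8},\qquad\delta=\frac{\tau\eta^{2d}}{4N},\qquad\Delta=\frac{\delta^3\beta}{8}.$$
Then $\Delta$ is a constant multiple of $\tau^{6d+3}N^{-48d-6}=N\tau^s$. This gives the stated bounds on $\tau$ and $\Delta$.

2. *Rates.* In the second case of (8) let $\alpha_e=w_{e+1}/\delta$. In the first case we introduce a selector $y$ and interpolation polynomials,
$$y(t)=r(t)-\tau+2\int_0^tw_2,\qquad \pi_e(y)=\prod_{e'\ne e}\frac{y-e'\eta}{e-e'},$$
and let
$$\alpha_e=w_2\,\pi_e(y)^2/\delta .$$
Note that $\dot y=2w_2-1$. Moreover $\pi_e(e'\eta)$ equals $\eta^d$ for $e'=e$ and zero otherwise. In both cases we define $F(w)=\delta^3G(\alpha)$.

3. *Representation by moments.* Write $\tilde\alpha_e=\delta\alpha_e$, $\tilde X=\delta X$ and $\tilde Y=\delta Y$. Then $\dot{\tilde X}=\sum_e\tilde\alpha_eb_e$ and
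$$F=\int_0^T\sum_e\tilde\alpha_e\Big(L_e(\tilde X)+\frac{\delta^2\beta}{2N}\Big)dt+\beta\big(\delta\tilde Y^2-2\delta^2\tilde Y\big).$$
Each $\tilde\alpha_e$ is some $w_i$, $i\ge2$, times an element of $\mathcal V_{2d}$. By (7), the components of $\tilde X$ lie in $\mathcal V_{2d+1}$, and $F$ is the value at $T$ of an element of $\mathcal V_{6d+3}$.

   Since $r(T)=0$ and $F(w^0)=0$, only moments with $1\le|\kappa|<s$ remain. Their coefficients are fixed rational polynomials in $\delta$, $\delta z^0$, $\beta$, $\beta/N$, $\eta$ and $\tau$. All these arguments have components in $[0,1]$. So the $c_\kappa$ are bounded and computable in polynomial time.

4. *Property (a).* By (6) it suffices to show $D+1<\nu$. This is clear if $\nu=\infty$. In any case $\nu\ge2^l$. As $y$ is bounded, $\Theta\le KW(w)/\delta$, so $D=0$ for small $W(w)$.

   If $w$ has $k$ pieces, each $u_q$ is a polynomial of degree at most $2d+1$ on each piece. It thus has at most $(2d+1)k$ intervals of monotonicity, and no more non–overlapping descents than that. Hence $D\le|Q|(2d+1)k$, which gives $D+1<2^l$ for $k\le2^l/K$.

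5. *Property (b).* Let $e_1,\dots,e_\nu$ be a shortest accepting run, so $\nu\le N$. We use $w^0$ up to time $T-\tau$, and again after the following schedule has ended.

   In the second case of (8), apply the modes $e_j+1$ in turn, each for time $\delta$. This takes time at most $\tau$ and gives $G\le-\beta/2$.

   In the first case we use only modes 1 and 2, starting from $y(T-\tau)=0$. For each $j$ we move $y$ to $e_j\eta$ with $w_2\in\{0,1\}$. We then hold it there with $w_2=1/2$ for time $2\delta\eta^{-2d}$. The hold gives mass one to $e_j$ and none to the other edges. The schedule takes time at most $Nn_e\eta+\tau/2\le\tau$.

   During the moves $|y|\le n_e\eta$. The total mass $\mu$ that they generate therefore satisfies
$$\mu\le KN\eta^{2d+1}/\delta\le KN^{-6}.$$
Consequently $X$ stays within $K\mu$ of the trajectory of the exact run. The holds contribute at most $KN\mu^2$ to $R$. The moves contribute at most $KN^2\mu$, because $|X|\le KN$. Furthermore $\Theta\le N+\mu$ and $|Y-1|\le\mu$. Altogether
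$$G\le-\beta/2+KN^{-4}\le-\beta/4$$
for large $N$. In both cases $F\le-\delta^3\beta/4=-2\Delta$. ∎

### 3.3 Transfer to free systems

So far the vector fields have played no role. We now realize $F$ as the objective of a given system, up to an error that can be absorbed. Let $\varphi_r$ be the flow of $f_1$, and let $\bar x=\varphi_T(x_0)$ be the endpoint of the rest control. With $g_i=f_i-f_1$ and $(\mathrm{ad}\,f)g=fg-gf$, define the differential operators

$$V_\kappa=\frac{(-\mathrm{ad}\,f_1)^{k_1}g_{i_1}}{k_1!}\cdots\frac{(-\mathrm{ad}\,f_1)^{k_j}g_{i_j}}{k_j!}.$$

The next expansion is a standard one from chronological calculus [1]. We include the proof because the form of the remainder is essential.

**Lemma 10 (Expansion about the rest control)**
*There are $T_1>0$ and $K_1$ such that for all $T\le T_1$, all $\lambda$ and all controls, with $\psi(x)=E(x)+\lambda^Tx$,*

$$\Big|J_\lambda(w)-J_\lambda(w^0)-\sum_{1\le|\kappa|\le s}M_\kappa(T)\,(V_\kappa\psi)(\bar x)\Big|\le K_1(1+|\lambda|)\int_0^Tr^s(1-w_1)\,dt$$

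*and $|x(T)-\bar x|\le K_1W(w)$. If the system is $s$–free at $x_0$, the vectors $(V_\kappa\,\mathrm{id})(x_0)$, $1\le|\kappa|\le s$, are linearly independent.*

**Proof.** Choose $T_1$ so small that all flows below remain in a fixed ball. The curve $\zeta(t)=\varphi_{r(t)}(x(t))$ runs from $\bar x$ to $x(T)$ and solves

$$\dot\zeta=\sum_{i\ge2}w_i\,H_i(r)(\zeta),\qquad H_i(r)=(\varphi_r)_*g_i .$$

This proves the bound on $|x(T)-\bar x|$. The $k$–th derivative of $H_i$ at $r=0$ is $(-\mathrm{ad}\,f_1)^kg_i$.

Write $r_\iota=r(t_\iota)$. Repeated use of the fundamental theorem of calculus expresses $\psi(\zeta(T))-\psi(\bar x)$ as the sum of the terms

$$\int_{0<t_1<\dots<t_j<T}w_{i_1}(t_1)\cdots w_{i_j}(t_j)\,\big(H_{i_1}(r_1)\cdots H_{i_j}(r_j)\psi\big)(\bar x)\,dt_1\cdots dt_j$$

for $1\le j\le s$, and of the same terms for $j=s+1$ with $\zeta(t_1)$ in place of $\bar x$. For fixed $t_1$, the remaining variables range over a set of volume at most $r_1^{j-1}$. So the terms with $j=s+1$ obey the claimed bound.

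For $j\le s$, expand in $(r_1,\dots,r_j)$ up to total degree $s-j$. The Taylor polynomials give the sum over $\kappa$. As $r_\iota\le r_1$, the Taylor remainder is at most $K(1+|\lambda|)r_1^{s-j+1}$. Together with the volume this gives the factor $r_1^s$ again.

For the last claim, regard $f_1,g_2,\dots,g_m$ as letters of a free associative algebra. They arise from $f_1,\dots,f_m$ by an invertible linear substitution. Order words of equal length lexicographically, with $f_1$ as the largest letter. Then $V_\kappa$ is homogeneous of degree $|\kappa|$, and its largest word is $f_1^{k_1}g_{i_1}\cdots f_1^{k_j}g_{i_j}$. These words are distinct, so the $V_\kappa$ are linearly independent in the free algebra. By freeness, the map $P\mapsto(P\,\mathrm{id})(x_0)$ is injective on the span of the words of lengths $1,\dots,s$. ∎

We can now state the main result of this section.

**Theorem 11 (Hardness for free systems)**
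*Assume (8), and let the system be $s$–free at $x_0$. Then there is $T_0>0$ with the following property. For every rational $T\in(0,T_0]$ and every language $A\in$ PSPACE there is a polynomial time map $\xi\mapsto(\lambda,p)$ such that:*

*(a) If $\xi\notin A$, the rest control is the unique global minimizer of (1).*

*(b) If $\xi\in A$, then $\Phi(\lambda)\le J_\lambda(w^0)-2^{-p}$.*

*(c) In both cases the rest control is a strict local minimizer in $L^1$, and the unique minimizer among all controls with at most $2^l/K$ pieces.*

*Here $l$ is as in Lemma 6, $|\lambda|\le K$, and $p$ and the binary length of $\lambda$ are $O(l)$.*

**Proof.** Take $F$, $\tau$ and $\Delta$ from Lemma 9.

1. The functionals $W$ and
$$P(w)=\int_0^Tr^{s-1}(1-w_1)\,dt$$
are sums of moments of weight $1$ and $s$, respectively. So we can write
$$F+P+\frac\Delta3\,W=\sum_{1\le|\kappa|\le s}\hat c_\kappa M_\kappa(T),$$
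with coefficients bounded independently of $\xi$ and $T$.

2. By Lemma 10, the matrix with rows $(V_\kappa\,\mathrm{id})(x)^T$ has a maximal square submatrix that is invertible at $x_0$. Its inverse is bounded and Lipschitz near $x_0$, and $\bar x$ lies in this neighborhood for small $T$. Using this submatrix we solve
$$(\lambda^*)^T(V_\kappa\,\mathrm{id})(\bar x)=\hat c_\kappa-(V_\kappa E)(\bar x),\qquad1\le|\kappa|\le s. \tag{9}$$
The solution satisfies $|\lambda^*|\le K_2$, with $K_2$ independent of $\xi$ and of all sufficiently small $T$.

3. Choose $T_0\le\min(1,T_1)$ so small that step 2 applies and $K_1(1+K_2)T_0\le1$. Since $r^s\le T_0r^{s-1}$, the remainder in Lemma 10 for $\lambda^*$ is then at most $P(w)$.

   Let $\lambda$ be a dyadic vector with $|\lambda-\lambda^*|\le\Delta/(6K_1)$. Replacing $\lambda^*$ by $\lambda$ changes $J_\lambda(w)-J_\lambda(w^0)$ by at most $\Delta W(w)/6$. For all controls we obtain
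$$F+\frac\Delta6\,W\ \le\ J_\lambda(w)-J_\lambda(w^0)\ \le\ F+2P+\frac\Delta2\,W. \tag{10}$$

4. The left inequality and Lemma 9(a) prove (a) and (c), because $W(w)>0$ unless $w=w^0$ almost everywhere. The control of Lemma 9(b) has $P\le\tau^s\le\Delta/4$ and $W\le1$. For this control the right hand side of (10) is at most $-\Delta$. This proves (b) with $p=\lceil\log_2(1/\Delta)\rceil$.

5. To compute $\lambda$ from (9) we need $O(l)$ digits of $\bar x$. Decrease $T_0$, if necessary, to half the radius of convergence of the Taylor series of $t\mapsto\varphi_t(x_0)$. Then $O(l)$ terms suffice. Their coefficients are rationals of polynomial length, obtained recursively from the differential equation. ∎

Part (c) needs no complexity assumption. Applied to the language of all words, it gives inputs of length $L=O(l)$ with the following behavior. On every grid with at most $2^l/K$ intervals, adaptive or not, the problem with piecewise constant controls has the global optimal value $J_\lambda(w^0)$. The maximal lower bound is nevertheless smaller by at least $2^{-O(l)}$. An extrapolation from such grids sees a constant sequence with the wrong limit.

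### 3.4 Extensions

Path and terminal inequalities that hold strictly near $x_0$ can be added to (1), since they are inactive for small $T$.

Polynomial data are used only in step 5 of the last proof. For smooth data and a free system, the reduction still exists if it is given $O(l)$ digits of finitely many fixed real numbers, namely the coefficients in (9), $\bar x$ and $E(\bar x)$. Circuits of polynomial size for (VAL) would then yield such circuits for all of PSPACE.

Some restriction on the horizon is necessary. Take a free pair of skew–symmetric matrices that generates $\mathfrak{so}(n)$, as generic pairs do. For large $T$ the reachable set at time $T$ is a full sphere [13]. With $E=0$ one then has $\Phi(\lambda)=-|\lambda|\,|x_0|$.

## 4 Numerical methods

The matching upper bound rests on the fact that binary controls attain the relaxed value in the limit. A binary control can be guessed one interval at a time and need not be stored. Given $\lambda$, a threshold $a$ and an integer $k$ in unary, consider the following nondeterministic procedure with step size $h=T2^{-k}$.

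1. Round $x_0$ to a point $x$ of the lattice $4^{-k}\mathbb Z^n$.
2. REPEAT $2^k$ times: guess a mode $i$, replace $x$ by $x+hf_i(x)$, and round to the lattice.
3. Accept if $E(x)+\lambda^Tx\le a$.

Let $\Phi_k(\lambda)$ be the smallest value of $E(x)+\lambda^Tx$ that can occur in step 3.

**Theorem 12 (Behavior of the procedure)**
*For all $k$ above a constant,*

$$|\Phi_k(\lambda)-\Phi(\lambda)|\le K(1+|\lambda|)2^{-k},$$

*and the predicate $\Phi_k(\lambda)\le a$ lies in NLINSPACE. Problem (VAL) can be solved in polynomial time with $O(L)$ queries of length $O(L)$ to this predicate. The same holds if $x_0$ is part of the input, provided all trajectories stay in a fixed compact set.*

**Proof.** Each step has a local error $O(4^{-k})$, rounding included. By the discrete Gronwall inequality, the iterates stay within $O(2^{-k})$ of the trajectory of the guessed binary control. By Theorem 17, every relaxed trajectory is within $O(2^{-k})$ of such a trajectory. This proves the estimate.

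The procedure stores a step counter and one bounded lattice point, which takes $O(k)$ bits. It evaluates fixed polynomials, for which linear space suffices. For (VAL), choose $k=p+O(1+\log(1+|\lambda|))$ and bisect on $a$. ∎

Storing all reachable lattice points instead of guessing is dynamic programming. It solves (VAL) in time $2^{O(L)}$. The next theorem says exactly when one can do better.

**Theorem 13 (Complexity of the maximal lower bound)**
*Assume (8), let the system be $s$–free at $x_0$, and let $T\le T_0$ be as in Theorem 11. Then (VAL) is PSPACE–complete. Moreover:*

*(a) It is solvable in polynomial time if and only if P = PSPACE.*

*(b) It is solvable in time $2^{o(L)}$ if and only if every language in NLINSPACE can be decided in time $2^{o(|\xi|)}$.*

*(c) The lower bound has short certificates if and only if NP = PSPACE.*

*If $n\ge1+m+\dots+m^s$, the freeness assumption holds outside a proper algebraic subset of the systems of any given positive degree.*

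**Proof.** Theorems 12 and 19 show that polynomial space suffices. For hardness, take $(\lambda,p)$ from Theorem 11. The number $J_\lambda(w^0)=E(\bar x)+\lambda^T\bar x$ can be computed to $O(l)$ digits in polynomial time. Comparing it with $p+3$ digits of $\Phi(\lambda)$ decides whether $\xi\in A$. This proves completeness and (a).

For $A\in$ NLINSPACE the reduction has output length $O(|\xi|)$. This gives the "only if" part of (b). The "if" part follows from Theorem 12.

For (c), compute $a$ within $2^{-p}/4$ of $J_\lambda(w^0)-2^{-p}/2$. Then $\Phi(\lambda)\ge a$ for $\xi\notin A$, and $\Phi(\lambda)\le a-2^{-p-2}$ for $\xi\in A$. Short certificates thus put the complement of every PSPACE language into NP, so NP = PSPACE.

Conversely, choose $k$ such that the error in Theorem 12 is below $2^{-p}/2$. The predicate $\Phi_k(\lambda)>a-2^{-p}/2$ separates the two cases of Definition 2. It lies in PSPACE, and hence in NP if the classes coincide.

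The last statement is Theorem 4. ∎

## 5 Optimization of switched integrators

We now consider a concrete class in which the onset of hardness can be located. Each mode has a constant velocity and its own running cost:

$$\min_w\ \int_0^1\sum_{i=1}^mw_i\,L_i(x)\,dt+L_0(x(1)) \tag{11a}$$

subject to (1c) and

$$\dot x=\sum_{i=1}^mw_ib_i,\qquad x(0)=x_0. \tag{11b}$$

The rational vectors $b_i$ and the rational polynomials $L_i$ are fixed. The input consists of $p$ and a rational $x_0\in[0,1]^n$. An additional state brings (11) into the form (1).

The first result uses a simple version of the rearrangement argument known from two–step nilpotent groups, compare [24].

**Theorem 14 (Affine running costs)**
*If $L_1,\dots,L_m$ are affine, then (11) has a binary optimal control with at most $m-1$ switches. For each fixed such system, $p$ digits of the optimal value can be computed in polynomial time.*

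**Proof.** Consider a binary control with finitely many stages. Let $h_a$ be the length of stage $a$, let $i(a)$ be its mode, and let $\theta_i$ be the total time spent in mode $i$. With $c_{ij}=DL_i\cdot b_j$, the running cost is

$$\sum_i\Big(L_i(x_0)\theta_i+\frac12c_{ii}\theta_i^2\Big)+\sum_{a<a',\ i(a)\ne i(a')}c_{i(a')i(a)}\,h_ah_{a'} .$$

The terminal cost depends only on $\theta$. Fix $\theta$ and the lengths of all stages that do not belong to mode $i$. The objective is then affine in the stage lengths of mode $i$. So all of $\theta_i$ can be placed in one stage without increasing it.

Doing this for each mode in turn leaves at most $m$ stages. By Theorem 17 and compactness, the best control of this kind is optimal. For each of the $m!$ orders it remains to minimize a polynomial of fixed degree over a simplex of fixed dimension. Theorem 20 and bisection do this in polynomial time. ∎

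**Theorem 15 (Convex quadratic running costs)**
*There is a system (11), in which $L_0,\dots,L_m$ are positive semidefinite quadratic forms, for which computing $p$ digits of the optimal value is PSPACE–complete.*

**Proof.** Take the automaton of Lemma 6. We use one mode $(b_e,L_e)$ for each edge, and one idle mode with zero velocity and zero cost. The terminal cost is

$$L_0(u,z)=\Big(\sum_{q\ne q_{\rm acc}}u_q\Big)^2 .$$

Put $\delta=2^{-Cl}$ and $x_0=\delta X^0$. With the rates $\alpha_e=w_e/\delta$ we have $x=\delta X$ and $\Theta\le1/\delta$. The objective equals

$$\delta^3R+\delta^2(1-Y)^2 .$$

If $\nu\le1/\delta$, the optimal value is zero by Theorem 8(a). If $\nu=\infty$, Theorem 8(b) leaves two possibilities. Either $R>c(1+\Theta)^{-3}\ge c\delta^3/8$, or $Y\le9R\le1/2$. In both cases the objective is at least $c\delta^6/8$. So $O(l)$ digits decide whether $\xi\in A$. Theorems 12 and 19 give the upper bound. ∎

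In this example the dynamics are linear, and the integrand is linear in $w$ and convex in $x$. Convexity in each of the two variables separately thus does not make the relaxed problem tractable.

**Remark 16** *A single time–independent parameter makes the exact problem undecidable. Repeat the last construction with an automaton whose acceptance problem is undecidable (Theorem 18, with the checks from the proof of Lemma 6). Treat $\delta\in[0,1]$ as an optimization variable, with $x(0)=\delta X^0$, and subtract $c\delta^6/16$ from the objective. The optimal value is zero if $\nu=\infty$. Otherwise $\delta=1/\nu$ gives a negative value. Hence, for this fixed system, no algorithm decides from $X^0$ whether the optimal value is negative.*

## 6 Summary

We have established the following.

- For every polynomial system that satisfies the rank condition, and every sufficiently short fixed horizon, computing the maximal lower bound to $p$ digits is PSPACE–complete in the linear part of the objective. The condition is generic in sufficiently high dimension, and one switch is enough.
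- For these systems, polynomial time algorithms, subexponential algorithms and short certificates each exist precisely when a corresponding collapse of complexity classes occurs.
- The hard instances ask whether a constant control, which is a strict local minimizer, is globally optimal. Grids with fewer than exponentially many intervals cannot distinguish the two answers.
- For fixed systems of switched integrators, affine running costs are easy, whereas convex quadratic ones can be PSPACE–complete.

Several questions remain open. Our dimension threshold is of order $m^4$ for $m>n_e$, but of order $2^{6n_e}$ for one switch, and we have not tried to minimize $n_e$. It would be valuable to know the smallest dimension in which hardness is generic. The hard objectives also lie close to highly degenerate ones. A bound on the cost in terms of the distance to such objectives could explain why direct methods work well in practice.

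## 7 Appendix

**Theorem 17 (Rounding, [22] and [21])**
*Let the $f_i$ be continuously differentiable, and let all trajectories of (1b-1c) stay in a compact set. There is a constant $K$ with the following property. For every relaxed control and every equidistant grid of mesh size $h$, there is a binary control, constant on the grid intervals, whose trajectory stays within $Kh$ of the relaxed one. In particular, the relaxed and the binary problem have the same infimum.*

**Theorem 18 (Counter machines, [17] and [9])**
*Every nondeterministic one–tape Turing machine is simulated by a nondeterministic machine with three nonnegative counters. Its instructions are incrementing a counter, decrementing a positive counter, and testing for zero. The initial tape is encoded in the first counter as an integer in a fixed base. A computation with space $S$ and time $t$ is simulated in $t\,2^{O(S)}$ steps, with counters of size $2^{O(S)}$. For a suitable such machine, acceptance is undecidable.*

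**Theorem 19 (Savitch, [23])**
*A language accepted nondeterministically in linear space can be decided deterministically in quadratic space.*

**Theorem 20 (Renegar, [20])**
*For a fixed number of variables and a fixed degree, the solvability over $\mathbb R$ of a system of polynomial inequalities with rational coefficients can be decided in polynomial time.*
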